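# On the Identifiability of Tall Multirate Nonlinear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies smooth discrete-time nonlinear systems with $n$ states and $m$ unmeasured inputs, whose $i$-th output is recorded without error once every $N_i$ steps. Such a system is tall if $\sum_i 1/N_i>m$. We ask whether the law of the recorded data determines the law of the whole output at the highest rate, when neither the system maps nor the input distribution has a parametric form. All models are stationary, and their states and inputs have joint densities. A competing model may use any smooth maps and any number of inputs, but at most $n$ states. It is shown that tall systems are generically identifiable in this sense if and only if
$$n>\max_{\ell\ge 0}\Big(m\ell-\sum_i\lfloor \ell/N_i\rfloor\Big).$$
No output needs to be recorded at the highest rate. The proof of necessity uses serially dependent inputs. Whether or not the inequality holds, the blocked output of a generic tall system obeys a nonlinear autoregression of finite order.

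## I. Introduction

Measurements taken at different rates arise in sampled-data control, signal processing and econometrics. In a typical economic data set, some series are monthly and others quarterly, while the model of interest is monthly. Dynamic factor models explain many such series by a few unmeasured shocks, so the underlying system is tall. The basic question is whether the data determine the monthly model, including the behavior of the quarterly series in the months when they are not recorded.

Tall linear systems with a single rate are generically zero-free [1], and their outputs are therefore finite autoregressions [2]. Zamani, Bottegal and Anderson [3] showed that tall two-rate linear systems generically have no finite nonzero zeros. They also found the generic normal rank of the blocked system, and proposed two coprime rates as the next case to study. Their stated motivation was the identification of the model from multirate data.

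There is now a substantial literature on that identification problem. Generic identifiability from mixed frequency data was established for vector autoregressions in [4], for classes of ARMA models in [5], and for unit root autoregressions in [6]. Reference [7] uses non-Gaussian shocks to identify structural autoregressions. The effect of subsampling on singular processes is examined in [8], and [9] describes the identified set of a subsampled scalar autoregression. All of these works assume linear dynamics.

For nonlinear systems, the closest results we know descend from Takens' embedding theorem [10]. Forced systems are treated in [11], and [12] handles dynamical noise by using several simultaneous measurements. Reference [13] shows that half as many measurements suffice if a null set may be neglected, and [14] allows erased coordinates. These results say that a given system can be observed. They do not exclude a second system which produces the same recorded data and different unrecorded outputs.

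The main objective of this paper is to decide when such a second system can exist. The answer depends on one integer $d$, the largest amount by which the number of scalar inputs in a time interval exceeds the number of samples. Suppose that each output has its own rate and that the system is tall. Within the class of stationary models with densities and at most $n$ states, we show the following.

- If $n>d$, a generic smooth system is identifiable. Every competing model assigns the same values to the missing outputs, through one function of finitely many neighboring samples.
- If $n\le d$, identifiability fails for all generic systems in a nonempty open set, for suitable serially dependent inputs.

Coprime rates are included. Arbitrary periodic schedules are also covered, under a side condition which holds whenever $n>m$. In the two-rate setting of [3], the condition $n>d$ is the strict form of the condition found there for full column normal rank.

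The central step uses the fact that pasts and futures which meet at the same state can be recombined freely [15]. We show that a generic system permits such recombination only at its own states. This forces the state of any competitor to match the true state infinitesimally, even at times when nothing is measured. Our main tool is multijet transversality [16]. The count of parameters minus equations is modeled on Hrushovski's predimension [17]. The absence of local symmetries is analogous to Sunada's result for generic metrics [18].

Section II formulates the problem and shows how a known generic system is reconstructed from its samples. Section III treats identifiability, separately for $n>d$ and $n\le d$. Section IV concludes. The transversality arguments are collected in the appendix.

## II. Multirate systems with generic maps: reconstruction from the samples

We first formulate the problem. We then obtain a nonlinear counterpart of zero-freeness, which is needed in the next section.

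The system operating at the highest rate is
$$x_{k+1}=f(z_k),\qquad y_k=h(z_k),\qquad z_k=(x_k,u_k),\tag{1}$$
where $x_k\in\mathbb R^n$, $u_k\in\mathbb R^m$, $y_k\in\mathbb R^p$ and $n,m,p\ge1$. The map $F=(f,h)$ is smooth, that is, $C^\infty$. A trajectory on an integer interval $[a,b]$ is parametrized by $(x_a,u_a,\dots,u_b)$, and we put $x_{b+1}=f(z_b)$. The phrase "almost every trajectory" refers to Lebesgue measure on these parameters.

A *schedule* is an $N$-periodic sequence of sets $S_k\subseteq\{1,\dots,p\}$ whose union is $\{1,\dots,p\}$. The *samples* are the numbers $y_{i,k}=h_i(z_k)$ with $i\in S_k$. Outputs belonging to every $S_k$ are called *fast*. Their number is $p_f\ge0$, and $h^f$ is the corresponding part of $h$. For a finite interval $I$, define
$$\sigma(I)=\sum_{k\in I}(|S_k|-m),\qquad d=\sup_I\,(-\sigma(I)),\tag{2}$$
where the empty interval is allowed. The schedule is *tall* if $\sigma_0=\sigma([1,N])>0$. We assume tallness throughout, so $d$ is finite.

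**Example 2.1.** Suppose that output $i$ is recorded every $N_i$ steps:
$$S_k=\{i: N_i\text{ divides }k\}.\tag{3}$$
Tallness means $\sum_i1/N_i>m$. An interval of length $\ell$ contains at least $\lfloor\ell/N_i\rfloor$ multiples of $N_i$, with equality for $[1,\ell]$. Hence
$$d=\max_{\ell\ge0}\Big(m\ell-\sum_i\lfloor\ell/N_i\rfloor\Big).\tag{4}$$
With $p_1\le m$ fast outputs and all others recorded every $N$ steps, this gives $d=(N-1)(m-p_1)$. With $m=1$ and $(N_1,N_2,N_3)=(2,3,3)$, it gives $d=1$.

**Definition 2.1.** A *model* built on $F$ is a stationary random trajectory $(z_k)_{k\in\mathbb Z}$ of (1) such that $(x_0,u_0,\dots,u_T)$ has a Lebesgue density for every $T\ge0$.

The densities need not be continuous or positive, and the inputs need not be independent.

**Definition 2.2.** A *rival* of a model is another model whose samples have the same law. It may be built on any smooth system with $p$ outputs, at most $n$ states and any number of inputs. The system $F$ is *identifiable* if, for every model built on $F$, every rival has the same law for the entire output process $(y_k)_{k\in\mathbb Z}$.

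We next make genericity precise. For a finite set $K\subset\mathbb R^{n+m}$, let $Q(K)=\{x:(x,u)\in K\}\cup f(K)$ and
$$\delta(K)=n|Q(K)|+(m-n)|K|-\sum_{i=1}^p\big(|K|-|h_i(K)|\big).\tag{5}$$
One may regard $K$ as the edge set of a directed graph with vertex set $Q(K)$. Each vertex carries $n$ parameters. Each edge carries $m$ parameters and $n$ equations, and each repeated output value is one more equation.

**Lemma 2.1.** There is a residual set of smooth maps $F$, in the Whitney $C^\infty$ topology, with the following properties.

1. $\delta(K)\ge0$ for every finite $K$. For all integers $j\ge1$ and $c$, the $j$-tuples of distinct points with $\delta\le c$ lie in finitely many manifolds of dimension at most $c$.
2. Every nonzero integer polynomial in the entries of $x_a$, $F(z_k)$ and $DF(z_k)$, $a\le k\le b$, is nonzero along almost every trajectory on $[a,b]$.
3. Let $h_H$ consist of the outputs in a set $H$ with $n+|H|>m$. Let $\Psi(x,u)=(\phi(x),\psi(x,u))$ be a formal power series centered at a point $z$, with invertible linear part, and let $\chi$ be a formal power series centered at $f(z)$. If $f\circ\Psi=\chi\circ f$ and $h_H\circ\Psi=h_H$ as formal series, then $\Psi(z)=z$.
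4. For every $x_0$, the map $(u_0,\dots,u_{n-1})\mapsto x_n$ is a submersion almost everywhere.

*Proof.* See the appendix. ∎

We call the members of this set *generic*. The set is dense and does not depend on the schedule. Two standard facts will be used repeatedly.

**(A)** A smooth function which vanishes on a measurable set vanishes to infinite order at each density point of that set.

**(B)** A smooth map which is a submersion almost everywhere pulls null sets back to null sets. In the other direction, by Sard's theorem, a random vector with a density almost surely avoids the critical values of a given smooth map.

For generic $F$, property 2 shows that $f$ is a submersion almost everywhere. By (B), a statement valid for almost every trajectory on an interval is then valid for the restriction of almost every trajectory on a larger interval.

**Remark 1.** For generic $F$, Definition 2.1 includes the usual stochastic models. Suppose that each $u_k$ has a conditional density given $(z_j)_{j<k}$, as is the case for shocks which have a density and are independent of the past. Property 4 and (B) give the state a density. Every stationary solution of this kind is therefore a model.

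The next proposition limits the intervals on which two trajectories with equal samples can differ.

**Proposition 2.1.** Let $F$ be generic, $I=[a,b]$ and $e\in\{0,1,2\}$, and suppose that $\sigma(I)>(1-e)n$. For almost every trajectory $z$ on $I$, there is no trajectory $z'$ with the same samples such that $z'_k\ne z_k$ for all $k\in I$ and $x'_k=x_k$ for at least $e$ of the two times $k=a$ and $k=b+1$.

*Proof.* Put $\ell=|I|$ and $W=\{z_k:k\in I\}$. By property 2, we may assume that $x_a,\dots,x_{b+1}$ are distinct and that every $h_i$ is injective on $W$. Thus $\delta(W)=n+m\ell$.

Suppose that $z'$ exists. It may revisit its own points and those of $W$, so its equations need not be independent. For $v\notin W$, let $\nu(v)$ be the number of $k\in I$ with $z'_k=v$. Define
$$K_\lambda=W\cup\{v\notin W:\nu(v)\ge\lambda\},\qquad\lambda=1,2,\dots,$$
and let $O=\{k\in I:z'_k\in W\}$. Then
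$$\sum_\lambda\big(|K_\lambda|-|W|\big)=\ell-|O|.$$

A state $q\notin Q(W)$ belongs to $Q(K_\lambda)$ for at most as many $\lambda$ as there are $k\in[a,b+1]$ with $x'_k=q$. Moreover, $x'_k\in Q(W)$ for $k\in O$ and at the $e$ specified end times. These end times are not in $O$. Indeed, $a\in O$ and $x'_a=x_a$ would imply $z'_a=z_a$. Hence
$$\sum_\lambda\big(|Q(K_\lambda)|-|Q(W)|\big)\le\ell+1-|O|-e.$$

If $k\in O$, then $S_k$ is empty, because every $h_i$ separates $z'_k$ from $z_k$. Each point $v\notin W$ with $h_i(v)\in h_i(W)$ contributes one repeated value of $h_i$ at each level $\lambda\le\nu(v)$. Therefore
$$\sum_\lambda\sum_i\big(|K_\lambda|-|h_i(K_\lambda)|\big)\ge\sum_{k\in I}|S_k|.$$

Combining the three relations gives
$$\sum_\lambda\big(\delta(K_\lambda)-\delta(W)\big)\le(1-e)n-\sigma(I)-m|O|<0.$$
So $W$ is contained in a set of at most $2\ell$ points with $\delta<n+m\ell$. By property 1, the trajectory $z$ lies in the projection of one of finitely many manifolds of dimension less than $n+m\ell$. These projections are null. ∎

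We say that the samples on an interval *determine* $z_k$ if, for almost every trajectory on that interval, all trajectories with the same samples have the same $z_k$. A map is *piecewise smooth* if its domain has a countable Borel partition such that, on each part, the map agrees with a globally smooth map.

**Lemma 2.2.** Let $F$ be generic. If the samples on an interval determine $z_k$, then $z_k$ is a piecewise smooth function of these samples along almost every trajectory.

*Proof.* Let $Y$ map the trajectory parameters to the samples. The entries of $DY$ are integer polynomials in the Jacobians $DF(z_j)$. By property 2, $DY$ attains its maximal rank on an open set of full measure.

Near a point of this set, the constant rank theorem gives coordinates $(v,v')$ in which $Y$ is an embedding of $v$ alone. By hypothesis, $\partial z_k/\partial v'$ vanishes almost everywhere in this chart, and hence throughout it. The set is therefore covered by countably many open sets $\Omega_j$ on which $z_k=\gamma_j\circ Y$, with $\gamma_j$ globally smooth.

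The sets $Y(\Omega_j)$ are $\sigma$-compact. Put $g(y)=\gamma_j(y)$ for the least $j$ with $y\in Y(\Omega_j)$, and $g(y)=0$ if there is no such $j$. Then $g$ is piecewise smooth, and the hypothesis gives $z_k=g\circ Y$ almost everywhere. ∎

**Theorem 2.1.** Let $F$ be generic and the schedule tall.

1. Put $q=\lceil(n+1)/\sigma_0\rceil$. There is a time $\tau$ such that the samples on $[\tau-qN,\tau-1]$ determine $z_{\tau-1}$. Let $Y_j$ and $U_j$ collect the samples and inputs on $[\tau+jN,\tau+(j+1)N-1]$. Then there is a piecewise smooth $G$ such that every model built on $F$ satisfies
$$Y_j=G(Y_{j-1},\dots,Y_{j-q},U_j)\quad\text{almost surely}.$$
2. Suppose that $n>d$, and choose $L$ such that $\sigma(I)>n$ whenever $|I|>L$. For every $k$ there is a piecewise smooth $g_k$ such that, along almost every trajectory,
$$z_k=g_k\big(\text{samples on }[k-L,k+L]\big).\tag{6}$$

*Proof.* Define $s(0)=0$ and $s(k+1)-s(k)=|S_k|-m$. Since $s(k)\to-\infty$ as $k\to-\infty$, there is a least $\tau$ with $s(\tau)\ge0$. Then $\sigma([a,\tau-1])>0$ for all $a<\tau$.

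Suppose that two trajectories on $[\tau-qN,\tau-1]$ have equal samples and differ at time $\tau-1$. Let $I=[a,\tau-1]$ be the maximal interval on which they differ at every time. Either their states agree at time $a$, or $I$ is the whole window and $\sigma(I)=q\sigma_0>n$. Proposition 2.1, with $e=1$ or $e=0$, excludes both possibilities almost everywhere. By Lemma 2.2, $x_\tau=f(z_{\tau-1})$ is a piecewise smooth function of $Y_{-1},\dots,Y_{-q}$. The block $Y_0$ is a smooth function of $(x_\tau,U_0)$, and periodicity gives the first assertion.

For the second, take the maximal interval $I\ni k$ on which two trajectories with equal samples differ. If $I$ reaches an end of $[k-L,k+L]$, then $\sigma(I)>n$ and we use $e=0$. Otherwise the states agree at both ends, $\sigma(I)\ge-d>-n$, and we use $e=2$. Lemma 2.2 completes the proof. ∎

## III. Multirate systems with generic maps: identifiability at the highest rate

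The maps $g_k$ in (6) depend on the unknown system $F$. A rival could have other reconstruction maps and fill in the missing outputs differently. We now determine when this can happen.

### A. Case $n>d$

Throughout this subsection, $F$ is generic, $n>d$ and $n+p_f>m$. Fix a model built on $F$ and a rival. The variables of the rival carry tildes, and its state dimension is $\tilde n\le n$.

Apply the maps $g_k$ to the samples of the rival, and call the result $(z_k)$. The two sample laws agree, so this process has the law of the true model. Almost surely it is a trajectory of $F$ whose samples are those of the rival. The two models are now defined on one probability space.

By stationarity, their sample laws also agree under each shifted schedule $(S_{k+j})_k$. The same construction therefore gives trajectories
$$z^{(0)}=z,\ z^{(1)},\ \dots,\ z^{(N-1)}$$
of $F$, each of which explains a different selection of the rival's outputs. We shall prove that they coincide. Statements made about $z$ apply to every $z^{(j)}$, with its own schedule.

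Put $M=N+2L+2$. The vector $\omega=(\tilde x_{-M},\tilde u_{-M},\dots,\tilde u_M)$ has a density. Below, $|t|\le N+1$ and $|k|,|l|\le M-L$. Partition the space of $\omega$ into countably many Borel pieces, on each of which all the reconstruction maps in use have a fixed smooth branch. Differentials with respect to $\omega$ are taken on these pieces. By (A), almost sure identities may be differentiated.

Let $\mathcal Z_k$, $\mathcal X_k$ and $\tilde{\mathcal X}_t$ be the spans of the differentials of the components of $z_k$, $x_k$ and $\tilde x_t$. Define the past and future spaces of the rival by
$$\mathcal P_t=\operatorname{span}\{d\tilde x_{-M},\,d\tilde u_r:r<t\},\qquad
\mathcal F_t=\operatorname{span}\{d\tilde x_t,\,d\tilde u_r:r\ge t\}.$$
The differentials of the rival's outputs lie in $\mathcal P_t$ before time $t$, and in $\mathcal F_t$ from time $t$ onwards. Since $\tilde{\mathcal X}_t\subseteq\mathcal P_t$, and the later inputs are separate coordinates of $\omega$,
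$$\mathcal P_t\cap\mathcal F_t=\tilde{\mathcal X}_t.\tag{7}$$
Equation (6) also gives
$$\mathcal Z_k\subseteq\mathcal P_t\ \text{ for }k<t-L,\qquad \mathcal Z_k\subseteq\mathcal F_t\ \text{ for }k\ge t+L.\tag{8}$$

For $k$ near $t$, the reconstruction (6) uses both past and future samples. The following proposition shows that its result nevertheless varies with only one side.

**Proposition 3.1.** Almost surely, for all $k$ and $t$, either $\mathcal Z_k\subseteq\mathcal P_t$ or $\mathcal Z_k\subseteq\mathcal F_t$.

*Proof.* Suppose that both inclusions fail, for some $k$ and $t$, on a set $E$ of positive probability. Put $r_0=t-L-1$ and $r_1=t+L$. By (8), $r_0<k<r_1$.

Since $\tilde x_t$ has a density, (B) shows that it is almost surely a submersion as a function of $(\tilde x_{-M},(\tilde u_r)_{r<t})$. These past variables thus have local coordinates $(\tilde x_t,\alpha)$. Put $\beta=(\tilde u_r)_{r\ge t}$. Failure of the two inclusions means
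$$\partial z_k/\partial\alpha\ne0,\qquad \partial z_k/\partial\beta\ne0.\tag{9}$$

Shrink $E$, keeping positive Lebesgue measure, so that it is bounded, lies in one chart and one smooth piece, and satisfies the trajectory and sample identities everywhere. The states $x_r$, $r_0\le r\le r_1$, are almost surely distinct, so we may also require them to stay in pairwise disjoint balls. By Fubini's theorem, we can fix a value of $\tilde x_t$ whose section $E'$ has positive measure in $(\alpha,\beta)$.

Let $\kappa$ be a positive integer. Two applications of Jensen's inequality show that the tuples $(\alpha_1,\dots,\alpha_\kappa,\beta_1,\dots,\beta_\kappa)$ with every $(\alpha_i,\beta_j)\in E'$ form a set of positive measure. For almost every such tuple, the $\kappa^2$ points $z_k(\alpha_i,\beta_j)$ are distinct. To see this for two index pairs with $i\ne i'$, vary $\alpha_i$ alone: a level set is null where the derivative in (9) is nonzero. If $i=i'$, vary $\beta_j$ instead.

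Fix such a grid. It gives $\kappa^2$ trajectories of $F$. Let $K_r$ be the set of their points at time $r$, let $\kappa_r=|K_r|$, and let $K$ be the disjoint union of $K_{r_0},\dots,K_{r_1}$. We have the following bounds.

- $\kappa_k=\kappa^2$.
- Every sample depends only on $\alpha_i$ or only on $\beta_j$, and so takes at most $\kappa$ values.
- By (6), $\kappa_{r_0}\le\kappa$ and $\kappa_{r_1}\le\kappa$.
- For $r_0<r\le r_1$, the state $x_r$ is a function of $z_{r-1}$ and also of $z_r$. It takes at most $\min(\kappa_{r-1},\kappa_r)$ values.

Substitution in (5) gives
$$\delta(K)\le C\kappa+n\sum_{r=r_0+1}^{r_1}\min(\kappa_{r-1},\kappa_r)+\sum_{r=r_0}^{r_1}(m-n-|S_r|)\kappa_r,$$
where $C=2n+\sum_{r=r_0}^{r_1}|S_r|$.

Write $\kappa_r=\sum_{\lambda\ge1}\mathbf 1[\kappa_r\ge\lambda]$. For each $\lambda$, split $\{r:\kappa_r\ge\lambda\}$ into maximal intervals. Such an interval $I$ contributes
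$$n(|I|-1)+\sum_{r\in I}(m-n-|S_r|)=-n-\sigma(I)\le d-n\le-1$$
to the two sums. There is at least one interval for each $\lambda\le\kappa^2$. Thus $\delta(K)\le C\kappa-\kappa^2$, which contradicts property 1 when $\kappa>C$. ∎

We next show that the rival's state corresponds to the true state at the same time.

**Proposition 3.2.** We have $\tilde n=n$. Almost surely, $\mathcal X_0=\tilde{\mathcal X}_0$, $\mathcal X_1=\tilde{\mathcal X}_1$ and
$$\mathcal Z_0=\tilde{\mathcal X}_0+\tilde{\mathcal X}_1+\operatorname{span}\{d\tilde y^f_0\}.\tag{10}$$

*Proof.* The parameters of the trajectory $z$ have a density. By (B), their differentials are almost surely linearly independent. In particular, $\dim\mathcal Z_k=n+m$ and $\dim\mathcal X_k=n$. Property 2 then gives, almost surely,
$$\mathcal X_k\ne\mathcal X_l\ \ (k\ne l),\qquad dy_{i,k}\notin\mathcal X_l\ \ (\text{all }i,k,l),\qquad
\mathcal Z_0=\mathcal X_0+\mathcal X_1+\operatorname{span}\{dy_0^f\}.\tag{11}$$
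Each statement follows from the nonvanishing of a minor, so it suffices to exhibit Jacobians for which it holds. For the first, with $k<l$, take $\partial_uf(z_{l-1})\ne0$. For the second, take $\partial_uh_i(z_k)\ne0$ if $l\le k$. If $l>k$, take $D(f,h_i)(z_k)$ of rank $n+1$, and $\partial_xf$ equal to the identity at later times. For the third, take $\partial_u(f,h^f)(z_0)$ of rank $m$, which is possible because $n+p_f>m$.

Fix $t$. By (7), Proposition 3.1 and $\tilde n<n+m$, each $\mathcal Z_k$ lies in exactly one of $\mathcal P_t$ and $\mathcal F_t$. If $\mathcal Z_{k-1}$ and $\mathcal Z_k$ lie on different sides, then
$$\mathcal X_k\subseteq\mathcal Z_{k-1}\cap\mathcal Z_k\subseteq\tilde{\mathcal X}_t .$$
Hence $\tilde n=n$ and $\mathcal X_k=\tilde{\mathcal X}_t$. Such a change of side occurs at least once by (8), and at most once by (11). Denote its position by $\theta(t)$. Then
$$\tilde{\mathcal X}_t=\mathcal X_{\theta(t)},\qquad \mathcal Z_k\subseteq\mathcal P_t\iff k<\theta(t).$$
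The function $\theta$ is nondecreasing, because $\mathcal P_t\subseteq\mathcal P_{t+1}$.

If $i\in S_k$, the conditions $k<t$ and $k<\theta(t)$ are equivalent. Otherwise $dy_{i,k}=d\tilde y_{i,k}$ would lie in $\mathcal P_t\cap\mathcal F_t=\mathcal X_{\theta(t)}$, contrary to (11). In particular, for $|t|\le N$,
$$S_t\ne\emptyset\quad\Longrightarrow\quad\theta(t)\le t<\theta(t+1).\tag{12}$$
At such a time, $\tilde{\mathcal X}_t\ne\tilde{\mathcal X}_{t+1}$. This last statement concerns the rival alone, and every time is sampled under some shift of the schedule. It therefore holds for all $|t|\le N$.

It follows that $\theta$ is strictly increasing on this range, so $\theta(t)-t$ is nondecreasing. By (12), this difference is nonnegative just after a sampled time and nonpositive at a sampled time. For $t=0,1$, there are sampled times in both $[t-N,t-1]$ and $[t,t+N-1]$. Hence $\theta(0)=0$ and $\theta(1)=1$. Finally, (10) follows from (11) and $y^f_0=\tilde y^f_0$. ∎

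We can now establish the main result.

**Theorem 3.1.** Consider a tall periodic schedule with $n>d$ and $n+p_f>m$. Every generic system $F$ is identifiable. Moreover, every rival of a model built on $F$ has exactly $n$ states and satisfies
$$\tilde y_k=h\Big(g_k\big(\text{its samples on }[k-L,k+L]\big)\Big)\quad\text{almost surely, for all }k.\tag{13}$$

*Proof.* Let $z'=z^{(j)}$, and mark its spaces with primes. Proposition 3.2 describes the spaces of both $z$ and $z'$ in terms of the rival alone. Thus, almost surely,
$$\mathcal Z'_0=\mathcal Z_0,\qquad\mathcal X'_0=\mathcal X_0,\qquad\mathcal X'_1=\mathcal X_1,$$
$$x_1=f(z_0),\qquad x'_1=f(z'_0),\qquad h^f(z'_0)=h^f(z_0).$$
Let $E$ be the part of a smooth piece on which these relations hold and the spaces have their full dimensions. Let $\omega^*\in E$ be a density point.

Choose local coordinates $(x_0,u_0,\eta)$ at $\omega^*$. The derivatives $\partial z'_0/\partial\eta$ and $\partial x'_0/\partial u_0$ vanish on $E$. By (A), they vanish to infinite order at $\omega^*$. The Taylor series of $z'_0$ therefore has the form
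$$\Psi(x_0,u_0)=(\phi(x_0),\psi(x_0,u_0)).$$
Its linear part is invertible, since $\dim\mathcal Z'_0=n+m$. The same argument, in coordinates $(x_1,\eta')$, shows that the Taylor series of $x'_1$ has the form $\chi(x_1)$.

By (A) again, $f\circ\Psi=\chi\circ f$ and $h^f\circ\Psi=h^f$ as formal series. Property 3 gives $z'_0(\omega^*)=z_0(\omega^*)$. Hence $z^{(j)}_0=z_0$ almost surely, for every $j$.

Given an output $i$, choose $j$ with $i\in S_j$. This output is sampled at time $0$ under the $j$-th shifted schedule, so
$$\tilde y_{i,0}=h_i(z^{(j)}_0)=h_i(z_0).$$
The choice of time origin was immaterial, and (13) follows. Since $z$ has the law of the true model, the two output processes have the same law. ∎

### B. Case $n\le d$

In this case a trajectory can make a finite detour which the samples do not reveal. This alone does not prevent identification, since by stationarity the detour also occurs at other phases, where it may be visible. We therefore hide a correlation among $N$ detours, one at each phase.

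**Theorem 3.2.** Consider a tall periodic schedule with $n\le d$. There is a nonempty open set of systems such that every generic $F$ in it carries two models with the same sample law and different output laws.

*Proof.* Necessarily $N\ge2$. Choose a shortest interval $I$ with $\sigma(I)\le-n$, and shift the schedule so that $I=[0,\ell-1]$. Put $c_k=-\sigma([0,k-1])$. Minimality, applied to prefixes and suffixes, gives
$$c_0=0,\qquad 0<c_k<n\ \ (0<k<\ell),\qquad c_\ell\ge n.$$

At time $k\in I$, the first $c_k$ state coordinates and the inputs provide $c_k+m=|S_k|+c_{k+1}$ coordinates. Let $J_k$ be a zero-one Jacobian which copies $|S_k|$ of them to the sampled outputs, and $\min(c_{k+1},n)$ of the others to the leading coordinates of the next state. With these Jacobians, the linearized map from the inputs to the samples and $x_\ell$ selects distinct input coordinates.

Tallness gives $p>m$, while some $k_0\in I$ has $|S_{k_0}|<m$. Choose $i_0\notin S_{k_0}$ and an integer $R>\ell$ with $R\equiv1\pmod N$. Take distinct points $a_0,\dots,a_{R-1},b_0,\dots,b_{\ell-1}$ of $\mathbb R^{n+m}$, all with state zero. There is a smooth $F_0$ such that:

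- $F_0$ vanishes at all these points, except that $h_{i_0}(b_{k_0})=1$;
- $DF_0(a_k)=DF_0(b_k)=J_k$ for $k\in I$;
- $\partial_xf(a_{R-1})=0$.

Near each of the trajectories $(a_k)_{k\in I}$ and $(b_k)_{k\in I}$, local coordinates are given by $x_0$, the samples, $x_\ell$, and the deviations of the unselected input coordinates from their nominal values. Matching these coordinates defines a diffeomorphism $\Theta$ between neighborhoods of the two trajectories. It preserves the samples and both end states. By the inverse function theorem, $\Theta$ persists on a fixed neighborhood for all $F$ sufficiently $C^1$-close to $F_0$.

Drive such a system by the inputs of $a_0,\dots,a_{R-1}$, repeated periodically, plus independent noise uniform on a small ball. If the noise and the perturbation of $F_0$ are small, the $R$-step map contracts a small ball about zero into itself. This yields a random trajectory on $\mathbb Z$ which stays close to the cycle and has an $R$-periodic law. We take it close enough for $\Theta$ to apply.

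Call $[jR,(j+1)R-1]$ the $j$-th round. Given bits $\varepsilon_j$, independent of the noise, apply $\Theta$ to the first $\ell$ steps of round $j$ whenever $\varepsilon_j=1$. The result is still a trajectory. We use two laws for the bits.

1. All bits are independent and fair.
2. Successive groups of $N$ bits are independent, and each group is uniform on the strings with even sum.

In both cases, shift time by an independent amount, uniform on $\{0,\dots,NR-1\}$. The resulting processes are stationary.

For generic $F$, both are models. The unmodified trajectory has the required densities by the argument of Remark 1. For fixed bits, the modification is a block triangular local diffeomorphism on any window of whole rounds. Restriction to other windows preserves densities by (B), and so does mixing over the bits and the shift.

Since $R\equiv1\pmod N$, exactly one round in each group starts at a multiple of $N$, whatever the shift. Its bit has no effect on the samples. The remaining bits are independent and fair under both laws. Hence the sample laws agree.

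Finally, let $\xi_k=-1$ if $y_{i_0,k}>1/2$, and $\xi_k=1$ otherwise. For small enough neighborhoods, $\xi_k=-1$ exactly at position $k_0$ of a modified round. The expectation of $\prod_{j=0}^{N-1}\xi_{jR}$ is $1-1/R$ under the first law and $1-1/R+1/(NR)$ under the second. The output laws are therefore different. ∎

When each output has its own rate, the two theorems give a complete answer.

**Corollary 3.1.** Suppose that output $i$ is recorded at the multiples of $N_i$, and that $\sum_i1/N_i>m$. The systems identifiable in the sense of Definition 2.2 contain a residual set if and only if
$$n>\max_{\ell\ge0}\Big(m\ell-\sum_i\lfloor\ell/N_i\rfloor\Big).$$

*Proof.* Taking $\ell=1$ in (4) gives $d\ge m-p_f$. Thus $n>d$ implies $n+p_f>m$, and Theorem 3.1 applies. If $n\le d$, Theorem 3.2 applies. The space of smooth systems is a Baire space, so every residual set contains a generic member of the open set found there. ∎

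**Remark 2.** In the two-rate linear case with $p_1<m$, it is shown in [3] that the blocked system matrix generically has full column normal rank exactly when $n\ge(N-1)(m-p_1)$. Corollary 3.1 requires strict inequality. At equality, the inputs between slow samples satisfy as many equations as there are unknowns. Linear equations then generically have one solution, whereas nonlinear equations can have several.

**Remark 3.** Genericity matters, and linear systems are not generic among smooth systems. If every $N_i$ is even, the linear Gaussian models $(A,B,C,D)$ and $(-A,-B,C,D)$ have the same sample law and opposite covariances at odd lags. Under the conditions of Theorem 3.1, a generic nonlinear system has no such ambiguity.

**Remark 4.** Some bound on the state dimension of the rival is needed. Suppose that all outputs are recorded every $N\ge2$ steps. Run $N$ independent copies of a model, permute them cyclically at each step, and read the output from the first position. This gives a model with $Nn$ states and the original sample law, in which $y_0$ and $y_1$ are independent.

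Table I summarizes the results.

**Table I.** Generic properties of smooth systems under a tall periodic schedule.

| Property | $n\le d$ | $n>d$ |
|---|---|---|
| The blocked output is a finite autoregression, for a suitable $\tau$ | Yes | Yes |
| Finite windows of samples determine all states and inputs | Not generic | Yes |
| The output law at the highest rate is identifiable | Not generic | Yes if $n+p_f>m$, which is automatic for (3) |

## IV. Conclusions

This paper examined whether multirate samples determine the output law of a tall nonlinear system at the highest rate. The comparison was among stationary smooth models with densities and at most $n$ states. When each output has its own rate, generic identifiability holds exactly when $n$ exceeds the largest deficit of samples relative to inputs. The missing outputs are then the same function of finitely many samples in every model that fits the data.

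Several questions remain. The counterexamples for $n\le d$ use serially dependent inputs, and independence of the shocks might restore identifiability. Staggered schedules with $d<n\le m-p_f$ are not settled, nor are square schedules. Temporal aggregation, measurement noise and the construction of estimators also require further work.

## Appendix: Proof of Lemma 2.1

We use the multijet transversality theorem [16, Ch. II, Theorem 4.13]. Fix $j$, $r$ and a submanifold of the space of $j$-tuples of $r$-jets at distinct source points. For a residual set of $F$, the map sending $j$ distinct points to the jets of $F$ at those points is transverse to this submanifold. If the submanifold has codimension $c$, its preimage is thus a manifold of dimension $j(n+m)-c$, and is empty if this number is negative.

We also use two facts about semialgebraic sets. They are finite unions of submanifolds, and semialgebraic maps do not increase their dimension. Only countably many submanifolds occur below, so one residual set serves for all of them.

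### A. Property 1

Let $|K|=j$. The coincidences among the $2j$ initial and final states, and among the values of each $h_i$, are linear conditions on the $0$-jets. Their codimension is
$$n\big(2j-|Q(K)|\big)+\sum_i\big(j-|h_i(K)|\big).$$
Subtracting this from $j(n+m)$ gives $\delta(K)$. For each $j$ there are finitely many patterns of coincidences, so transversality gives both assertions.

### B. Property 2

Let $\ell=b-a+1$. Almost every trajectory has distinct inputs, and hence distinct points. In the space of $\ell$-tuples of $1$-jets, the equations $x_{k+1}=f(z_k)$, $a\le k<b$, define a submanifold of codimension $n(\ell-1)$. The variables of the polynomial are independent coordinates on it.

The zeros of the polynomial in this submanifold form finitely many submanifolds of strictly larger codimension. Their preimages have dimension less than $n+m\ell$, and so give a null set of trajectories.

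### C. Property 3

Put $A_r=\binom{n+m+r}{r}$ and $B_r=\binom{n+r}{r}$. The space of $r$-jets of $(f,h_H)$, including the source point, has dimension
$$D_r=n+m+(n+|H|)A_r.$$
Suppose that the formal identities hold with $z'=\Psi(z)\ne z$. The jet at $z'$ is that of $(\chi\circ f\circ\Psi^{-1},\,h_H\circ\Psi^{-1})$. It is a rational function of the jet at $z$ and of the $r$-jets of $\phi$, $\chi$ and $\psi$, which together have $2nB_r+mA_r$ coefficients.

Such pairs of jets form a semialgebraic set of dimension at most $D_r+2nB_r+mA_r$, in a space of dimension $2D_r$. Its codimension is at least
$$(n+|H|-m)A_r-2nB_r.$$
Since $m\ge1$, we have $A_r/B_r\to\infty$. For large $r$ the codimension exceeds $2(n+m)$, and transversality excludes every such pair.

### D. Property 4

Let $0\le c<n$, and let $V\in\mathbb R^{n\times c}$ have rank $c$. Let $e_1$ be the first coordinate vector of $\mathbb R^m$. Define $\Gamma(s)$ to be the square matrix formed by the first $c+1$ rows of
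$$\big[\ \partial_xf(x,u+se_1)V\quad\ \partial_uf(x,u+se_1)e_1\ \big].$$
We claim that, for a residual set of $F$, there is no $(x,u,V)$ for which $\det\Gamma(s)$ vanishes to infinite order at $s=0$.

If there were, the Taylor series of $\Gamma$ would have a nonzero kernel vector $v(s)$ over the ring of formal power series. After division by a power of $s$ and a unit, one entry of $v$ equals $1$. Fix $r$. For fixed $V$, the entries of the first $r$ Taylor coefficients of $\Gamma$ are independent linear functions of the $r$-jet of $f$. For fixed $V$ and $v$, the equation $\Gamma v\equiv0\pmod{s^r}$ therefore imposes $(c+1)r$ independent conditions. The pair $(V,\,v\bmod s^r)$ has $nc+cr$ parameters. The jets in question thus lie in a semialgebraic set of codimension at least $r-nc$. Taking $r>nc+n+m$ proves the claim.

By (A), for every $x$ and $V$, the matrix $[\,\partial_xf(x,u)V\ \ \partial_uf(x,u)\,]$ has rank at least $c+1$ for almost every $u$.

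Now fix $x_0$. Suppose that $\partial x_c/\partial(u_0,\dots,u_{c-1})$ has rank at least $c$, and let $V$ consist of $c$ independent columns of it. Then $\partial x_{c+1}/\partial(u_0,\dots,u_c)$ has rank at least $c+1$ for almost every $u_c$. Induction from $c=0$, together with Fubini's theorem, gives rank $n$ after $n$ steps for almost all inputs. ∎
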